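\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\sw}{\mathsf{swap}}
\newcommand{\ch}{\mathsf{chain}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}

\title{The Limits of Closed-Form Testable Implications\\ for Encouragement Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a potential outcome model with $J$ treatments, one randomly assigned encouragement for each, no base state, and a finite outcome. Bai, Huang and Tabord-Meehan obtain sharp testable implications in closed form when each person either follows the encouragement or falls back on a single default. We show that this assumption cannot be weakened without losing the closed form, among restrictions that compare two instrument values at a time and are invariant to relabeling. There are exactly seven weaker restrictions of this kind. If the outcome takes at least two values, each of them requires integer coefficients exponential in $J$ in any description by linear inequalities, and formulas of exponential size at any fixed nesting depth. Three of the seven then have linear programs of polynomial size. The other four have none and are NP-hard to check. We also classify the case without an outcome. For generalized monotonicity without an outcome, we find the exact limit of approximate testing. Pairwise inequalities guarantee that a share of defiers of at most $1/e$ explains the data. No valid linear program of polynomial size guarantees a smaller constant, and neither does any valid polynomial-time check unless $\mathrm P=\mathrm{NP}$.
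\end{abstract}

\section{Introduction}

When the treatment and the instrument take many values, the monotonicity assumption of \citet{ia} can be extended in several ways. One extension, used for instance by \citet{klm} and \citet{kw}, gives each person a default choice. An encouragement may draw the person to the encouraged treatment, and otherwise leaves them at the default. \citet{bht} show that this restriction has very simple sharp testable implications. The inequalities have coefficients in $\{-1,0,1\}$, and they can be collected into one short formula made of sums, maxima and minima.

A single default is a substantive assumption. A voucher for one school may advertise a neighboring school, and a voucher that carries a stigma may repel its recipient. One would therefore like equally simple sharp implications for weaker models. An obvious candidate is the generalized monotonicity of \citet{gm}. Remark 3.2 of \citet{bht} shows that its implications are strictly weaker with four treatments, but does not characterize them.

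This paper shows how far the closed form extends. We consider designs with one instrument value for each of $J$ treatments and no base state. We study the restrictions that treat the labels symmetrically and compare two instrument values at a time. Exactly seven of them are strictly weaker than the default restriction. We prove three results.

First, once the outcome takes two values, none of the seven has a closed form as $J$ grows. Each model has a quadratic path of observable distributions that meets it at exponentially many isolated points. Its sharp inequalities need exponentially large integer coefficients, and any formula of fixed nesting depth for it has exponential size. These bounds use no conjecture from complexity theory. Without an outcome, the bounds persist for four of the seven models, and we give explicit sharp implications for the other three.

Second, we determine which models can still be tested through a small linear program. With a finite outcome that takes at least two values, three of the seven have a program of polynomial size. The other four, which include generalized monotonicity, do not, and checking them is NP-hard.

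Third, for generalized monotonicity without an outcome, the difficulty extends to large violations. Call a participant a defier if they take a treatment that they would have refused had it been encouraged. If each treatment is most popular under its own encouragement, then the data can be explained with a share of defiers of at most $1/e\approx 0.37$. This constant is optimal. Any linear program of polynomial size that accepts the whole model also accepts, for suitable $J$ and assignment probabilities, data that require a share arbitrarily close to $1/e$. Distinguishing such data from data that need no defiers is NP-hard.

With a binary treatment and instrument, sharp implications of monotonicity go back to \citet{bp} and \citet{kitagawa}. \citet{song} characterize the categorical model without monotonicity in terms of the joint law of the potential outcomes, and \citet{miranda} studies falsification using restrictions on response types. \citet{kp} derive inequalities with coefficients in $\{0,1\}$ for general support restrictions and prove sharpness under a regularity condition, which encouragement designs satisfy. With an outcome and large $J$, our results rule out sharpness of these inequalities for all seven weaker models, even after adding every valid inequality with polynomially bounded integer coefficients. The closest lower bounds that we know are those of \citet{boushehrian}. They show that, with a binary treatment and no monotonicity, the number of sharp inequalities is exponential in the number of outcome values. A count cannot answer our question, because \citet{bht} themselves list $(J-1)^J$ inequalities.

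We borrow several tools. Deriving depth bounds from a parametric family with many breakpoints follows \citet{mulmuley}. The expansion of a parabola in tent maps is classical; see \citet{yarotsky} and, for its use in optimization, \citet{beach}. That covering problems can encode general linear programs is known \citep{prusa}. The constant $1/e$ comes from facility location and maximum coverage \citep{cfn,feige}. Our upper bound uses a form of fair contention resolution \citep{fv}. Our lower bound adapts the reduction of \citet{feige}, together with the use of color symmetry in \citet{fhks}. Our contributions are the classification, the constructions that realize these problems as observable distributions, and the resulting limits on testing.

Section \ref{sec:setup} introduces the models. Section \ref{sec:main} states the results on closed forms and describes the construction. Section \ref{sec:ext} treats outside options, linear programs and the share of defiers. Proofs are in the appendix.

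\section{Setup and Notation}\label{sec:setup}

Let $J\ge4$. The treatment $D$ and the instrument $Z$ take values in $\{0,\dots,J-1\}$. We call the values of $D$ programs and the values of $Z$ arms. Arm $z$ encourages program $z$, and $\pi_z=P\{Z=z\}>0$. The outcome $Y$ takes values in $\{0,\dots,K-1\}$, so $K=1$ means that there is no outcome. Potential treatments and outcomes satisfy $D=D_Z$ and $Y=Y_D$. We write $P$ for the law of $(Y,D,Z)$ and $Q$ for the law of $((Y_j)_j,(D_z)_z,Z)$, and we maintain the following assumption.

\begin{assumption}\label{as:exog}
Under $Q$, the vector $((Y_j)_j,(D_z)_z)$ is independent of $Z$.
\end{assumption}

Define
\[
p_j(y|z)=P\{Y=y,D=j\mid Z=z\}=Q\{Y_j=y,D_z=j\},\qquad p(j|z)=\sum_y p_j(y|z).
\]
Let $\PP_K$ be the set of all arrays $p$ of conditional probabilities. A \emph{type} is a possible value $d$ of $(D_z)_z$. For a set $R$ of types, let $\M_K(R)\subseteq\PP_K$ be the set of arrays generated by some $Q$ whose types lie in $R$. This set is a polytope, and sharp testable implications are a description of it.

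A type \emph{complies} with arm $z$ if $d_z=z$. Otherwise it has the \emph{arrow} $z\to d_z$, with \emph{head} $d_z$. Two arrows with different heads form one of three patterns, where $a,b,c,c'$ are distinct:
\[
\sw:\ a\to b,\ b\to a;\qquad \ch:\ a\to b,\ b\to c;\qquad \spl:\ a\to b,\ c\to c'.
\]
For $A\subseteq\{\sw,\ch,\spl\}$, let $R_A$ be the set of types that contain no pattern outside $A$.

\begin{example}
A type lies in $R_\emptyset$ exactly when all its arrows have the same head, that is, when $d_z\in\{z,j^*\}$ for all $z$ and some $j^*$. This is the default restriction. By Theorem 4.1 of \citet{bht}, $p\in\M_K(R_\emptyset)$ if and only if
\begin{equation}\label{eq:bht}
\min\Big\{1-\sum_{j,y}\max_{z\ne j}p_j(y|z),\ \min_{j,y,z}\big(p_j(y|j)-p_j(y|z)\big)\Big\}\ge0.
\end{equation}
\end{example}

\begin{example}
Generalized monotonicity requires that $d_z=j$ imply $d_j=j$. It corresponds to $A=\{\spl\}$. The choice $A=\{\ch,\spl\}$ excludes only people who exchange two programs, as binary defiers do. Allowing all three patterns leaves Assumption \ref{as:exog} alone.
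\end{example}

We call $R$ a \emph{symmetric pairwise restriction} if
\[
R=\{d:(z,z',d_z,d_{z'})\notin\mathcal F\text{ for all }z\ne z'\}
\]
for a set $\mathcal F$ of forbidden quadruples that is invariant under permutations of $\{0,\dots,J-1\}$.

\begin{lemma}\label{lem:eight}
The symmetric pairwise restrictions that contain $R_\emptyset$ are exactly the eight sets $R_A$.
\end{lemma}

By symmetry, containing $R_\emptyset$ is the same as allowing every form of one-sided noncompliance, $d_z\in\{z,0\}$.

The term ``closed form'' has two natural readings, and \eqref{eq:bht} satisfies both. The first is a list, possibly very long, of linear inequalities with small integer coefficients. The second is a short formula. Formally, an \emph{expression} is a rooted tree whose leaves are entries of $p$ or real constants. Each other node takes a sum, product, maximum or minimum of any number of arguments, a reciprocal (with $1/0=0$), or the indicator $I\{x\ge0\}$. The \emph{size} is the number of nodes, and the \emph{depth} is the length of the longest path from the root to a leaf. An expression $F$ \emph{describes} $\M$ if $\M=\{p\in\PP_K:F(p)\ge0\}$. Indicators let expressions represent case distinctions and Boolean combinations of inequalities. The expression in \eqref{eq:bht} has size $O(J^2K)$ and constant depth.

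\section{Main Results}\label{sec:main}

\subsection{Which Weaker Models Have a Closed Form}

Our lower bounds hold under the following condition:
\begin{equation}\label{eq:hard}
\begin{aligned}
&K\ge2\text{ and }A\ne\emptyset,\quad\text{or}\\
&K=1\text{ and }A\text{ is one of }\{\ch\},\ \{\sw,\ch\},\ \{\spl\},\ \{\sw,\spl\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:hard} holds and $J\ge250$. Let $n=\lfloor J/250\rfloor$.
\begin{enumerate}[\rm(a)]
\item There is a path $p_t\in\PP_K$, $0\le t\le1$, whose entries are polynomials of degree at most two, such that $p_t\in\M_K(R_A)$ if and only if $2^nt$ is an integer.
\item If $\M_K(R_A)$ is the set of $p\in\PP_K$ that satisfy a family of inequalities $a\cdot p\le\beta$, with integer vectors $a$ and real $\beta$, then some entry of some $a$ has absolute value at least $2^{n-2}$.
\item If an expression of size $s$ and depth $h$ describes $\M_K(R_A)$, then $(5s^3)^{h+1}\ge2^n$.
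\end{enumerate}
\end{theorem}

By part (c), constant depth requires size $2^{\Omega(J)}$, and polynomial size requires depth $\Omega(J/\log J)$. With an outcome, the default restriction is therefore the only one of the eight that has a closed form under either reading. The next theorem covers the weaker models that \eqref{eq:hard} leaves out.

\begin{theorem}\label{thm:easy}
Let $K=1$ and $p\in\PP_1$.
\begin{enumerate}[\rm(a)]
\item If $A=\{\sw\}$, then $p\in\M_1(R_A)$ if and only if $\sum_{j\in T}p(j|z(j))\le1$ for every set $T$ of programs and every choice of arms $z(j)\ne j$ for which the unordered pairs $\{j,z(j)\}$, $j\in T$, are distinct.
\item If $A=\{\ch,\spl\}$, then $p\in\M_1(R_A)$ if and only if $p(j|k)+p(k|j)\le1$ for all $j\ne k$.
\item If $A=\{\sw,\ch,\spl\}$, then $\M_1(R_A)=\PP_1$.
\end{enumerate}
\end{theorem}

For the default restriction, adding an outcome leaves the form of the inequalities unchanged. For the three models in Theorem \ref{thm:easy}, a binary outcome takes the coefficients from one to $2^{\Omega(J)}$. Table \ref{tab} summarizes the classification.

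\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Largest coefficient needed}&\multicolumn{2}{c}{Polynomial linear program}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Patterns allowed&$K=1$&$K\ge2$&$K=1$&$K\ge2$\\
\midrule
none&1&1&yes&yes\\
$\sw$&1&$2^{\Omega(J)}$&yes&yes\\
$\ch$, with or without $\sw$&$2^{\Omega(J)}$&$2^{\Omega(J)}$&yes&yes\\
$\spl$, with or without $\sw$&$2^{\Omega(J)}$&$2^{\Omega(J)}$&no&no\\
$\ch$ and $\spl$, with or without $\sw$&$\le1$&$2^{\Omega(J)}$&yes&no\\
\bottomrule
\end{tabular}
\caption{The eight models. The first row follows from \citet{bht}. The others follow from Theorems \ref{thm:main}, \ref{thm:easy} and \ref{thm:lp}.}
\label{tab}
\end{table}

\begin{remark}
The bounds concern growth in $J$, and we have not optimized the constant $250$. They also constrain characterizations for real-valued outcomes, since these must be correct for binary outcomes. We do not classify designs with a base state.
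\end{remark}

\subsection{The Construction behind the Lower Bounds}

Let $\mathcal S$ be a finite list of nonempty proper subsets of $\{1,\dots,N\}$, and write $x(S)=\sum_{i\in S}x_i$. The associated \emph{covering problem} has length $L=N+\sum_{S\in\mathcal S}|S|$ and feasible set
\[
C(\mathcal S)=\{b\in[0,1]^{\mathcal S}:\text{some probability vector $x$ has $x(S)\ge b_S$ for all $S\in\mathcal S$}\}.
\]
Eliminating $x$ leads to the balancedness conditions of cooperative game theory \citep{shapley}. Each model in Theorem \ref{thm:main} contains every such problem as a cross-section.

\begin{theorem}\label{thm:embed}
Suppose \eqref{eq:hard} holds and $J\ge2L+3$. There is a map
\[
p(b)=p^0+\eta\sum_{S\in\mathcal S}b_Sv_S
\]
from $[0,1]^{\mathcal S}$ into $\PP_K$, with $\eta>0$ and integer vectors $v_S$ satisfying $\|v_S\|_1\le4$, such that $p(b)\in\M_K(R_A)$ if and only if $b\in C(\mathcal S)$.
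\end{theorem}

To see the idea, ignore the outcome and let $m_j$ be the share of people with default $j$. Under the default restriction the data bound each $m_j$ separately, so its least value is a maximum, as in \eqref{eq:bht}. Now allow chains, and suppose arm $c$ sends people to a set $S$ of programs. Such a person either has a default in $S$ or has a chain through $c$. The second group can be divided among the programs in $S$ at will, so it is the sum $\sum_{j\in S}m_j$ that must be large. If only swaps are allowed, the outcome plays this role. The people with default $j$ fall into two groups according to $Y_j$, one arm can constrain each group, and a third arm can constrain their total. A program then acts as an adder.

To obtain Theorem \ref{thm:main}, we apply Theorem \ref{thm:embed} to a covering problem of length $O(n)$ that traces out a polygon inscribed in a parabola at $2^n+1$ points.

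\section{Extensions}\label{sec:ext}

\subsection{A Default and an Outside Option}

One of our constructions needs neither symmetry nor the pairwise form. It applies, for example, if a person who declines an encouragement may either take their default or take no program, coded as $0$.

\begin{corollary}\label{cor:outside}
Let $K\ge2$. Suppose $R$ contains every type in $R_{\{\spl\}}$ for which $d_z\in\{z,j^*,0\}$ for all $z$ and some $j^*$. Then the conclusions of Theorems \ref{thm:main} and \ref{thm:embed} hold for $\M_K(R)$, for the same values of $J$.
\end{corollary}

\subsection{Linear Programs}

A model without a closed form may still be convenient to test with latent variables. A \emph{linear program of size $s$} for a polytope $\M$ is a system of linear equations and $s$ linear inequalities, in $p$ and any auxiliary variables, that is solvable exactly when $p\in\M$.

\begin{theorem}\label{thm:lp}
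\begin{enumerate}[\rm(a)]
\item If $\spl\notin A$, then $\M_K(R_A)$ has an explicit linear program of size $O(J^4K^4)$.
\item Suppose $\spl\in A$ and \eqref{eq:hard} holds. Deciding whether a rational array, with $J$ part of the input, lies in $\M_K(R_A)$ is NP-hard. Moreover, for some $c>0$ and infinitely many $J$, every linear program for $\M_K(R_A)$ has size at least $2^{cJ/\log J}$.
\end{enumerate}
\end{theorem}

\subsection{The Share of Defiers}

The violations along the path in Theorem \ref{thm:main} are very small, so one might hope that simple implications detect all large violations. We examine this for generalized monotonicity with $K=1$. Define
\[
\theta(P)=\min Q\{D_D\ne D\},
\]
where the minimum is over all $Q$ that satisfy Assumption \ref{as:exog} and generate $P$. This is the sharp lower bound on the share of participants who would have refused their observed program under its own encouragement. It is zero exactly when $p\in\M_1(R_{\{\spl\}})$. The elementary implications of this model are
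\begin{equation}\label{eq:pair}
p(j|z)\le p(j|j)\quad\text{for all }j,z.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $K=1$ and $\ell_z=\sum_j(p(j|z)-p(j|j))_+$. Then
\[
\sum_z\pi_z\ell_z\le\theta(P)\le\sum_z\pi_ze^{\ell_z-1}.
\]
In particular, \eqref{eq:pair} implies $\theta(P)\le1/e$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K=1$ and $0<\epsilon<1/e$.
\begin{enumerate}[\rm(a)]
\item Given $J$ and a rational $P$ that satisfies \eqref{eq:pair}, it is NP-hard to distinguish $\theta(P)=0$ from $\theta(P)\ge1/e-\epsilon$.
\item There is $c>0$ such that the following holds for infinitely many $J$. Suppose a polytope $\mathcal N$ satisfies $\M_1(R_{\{\spl\}})\subseteq\mathcal N\subseteq\PP_1$ and has a linear program of size at most $2^{J^c}$. Then some $p\in\mathcal N$ and some positive assignment probabilities give $\theta(P)\ge1/e-\epsilon$.
\end{enumerate}
\end{theorem}

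Both statements concern the population, so sampling error plays no part. Polynomially many further inequalities or latent variables can help for particular distributions. They cannot improve the worst-case guarantee of \eqref{eq:pair}.

\appendix
\section{Proofs of Main Results}

We use twice the fact that a family of pairwise intersecting two-element sets either has a common element or is a triangle. Thus, if a type has no split, then either one program is an endpoint of all its arrows, or its arrows form a triangle when directions are ignored. A \emph{cell} is a pair $(j,y)$ of a program and an outcome.

\subsection{Proof of Lemma \ref{lem:eight}}

Consider a quadruple $(z,z',j,j')$ with $z\ne z'$. If it has at most one arrow, or two arrows with the same head, then letting all other arms comply gives a type in $R_\emptyset$. The quadruple is therefore not forbidden. Otherwise it is a swap, a chain or a split, according to whether both, one or neither of $j=z'$ and $j'=z$ holds. Up to the order of the two arms, any two instances of a pattern differ by a relabeling. Hence each pattern is allowed everywhere or nowhere. Conversely, each $R_A$ is symmetric and pairwise. The eight sets are distinct because, for $J\ge4$, each pattern occurs alone in a type with two arrows. \qed

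\subsection{Proof of Theorem \ref{thm:easy}}

An array is determined by the probabilities $p(j|z)$, $j\ne z$, of its arrows.

(a) If a type in $R_{\{\sw\}}$ contains a swap, then it has no other arrow, since a third arrow would form a chain or a split with one of the first two. Each stated inequality involves arrows with distinct heads, no two of which form a swap. At most one of them occurs in any type, which proves necessity.

For sufficiency, form a bipartite graph with programs on one side and unordered pairs of programs on the other. Represent $z\to j$ by an edge of weight $p(j|z)$ from $j$ to $\{j,z\}$. The inequalities say that every matching has weight at most one. By Egerv\'ary's theorem \citep[Chapter 17]{schrijver}, there are nonnegative $m_j$ and $s_{\{j,z\}}$, with total at most one, such that $m_j+s_{\{j,z\}}\ge p(j|z)$. Give mass $m_j$ to the type that always chooses $j$, mass $s_{\{j,z\}}$ to the swap of $j$ and $z$, and the rest to full compliance. Every arrow now has at least its required probability. Delete each arrow at random at the appropriate rate, which keeps the types in $R_{\{\sw\}}$.

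(b) Represent $z\to j$ instead by an edge from $z$ to $\{j,z\}$. The types without swaps are exactly the matchings. The convex hull of the matchings of a bipartite graph is given by nonnegativity and the degree constraints \citep[Chapter 18]{schrijver}. The constraints at arms hold on $\PP_1$, and those at pairs are the stated inequalities.

(c) Draw the $D_z$ independently. \qed

\subsection{A Lemma on Sites and Clients}

Take disjoint finite sets of \emph{sites} $i$ and \emph{clients} $z$, with numbers $o_i\in[0,1]$ and $r_{zi}\ge0$ such that $\sum_ir_{zi}\le1$. Call $(o,r)$ \emph{feasible} if there is a random set $O$ of open sites, and for each client a random choice of an open site or of nothing, such that $i\in O$ with probability $o_i$ and $z$ chooses $i$ with probability $r_{zi}$.

Make every site and every client a program, and define two arrays.
\begin{itemize}
\item In $p^{(1)}$ all outcomes are zero, and there is one more program, $0$, whose arm always complies. Arm $i$ chooses $i$ with probability $o_i$ and otherwise $0$. Arm $z$ chooses $i$ with probability $r_{zi}$ and otherwise $0$.
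\item In $p^{(2)}$, arm $i$ gives the cell $(i,1)$ with probability $o_i$ and otherwise $(i,0)$. Arm $z$ gives $(i,1)$ with probability $r_{zi}$ and otherwise $(z,0)$.
\end{itemize}
Here and below, the arms of any unused programs always comply, with outcome zero.

\begin{lemma}\label{lem:sites}
If $A=\{\spl\}$ or $A=\{\sw,\spl\}$, then $p^{(1)}\in\M_K(R_A)$ if and only if $(o,r)$ is feasible. If $\spl\in A$ and $K\ge2$, the same holds for $p^{(2)}$.
\end{lemma}

\begin{proof}
Suppose $Q$ generates $p^{(1)}$ without chains, and put $O=\{i:D_i=i\}$. A client that chose $i\notin O$ would create the chain $z\to i\to0$, so $(o,r)$ is feasible. If any $Q$ generates $p^{(2)}$, then $O=\{i:Y_i=1\}$ shows feasibility. Conversely, given $O$ and the clients' choices, define types and outcomes through the same correspondences. The head of every arrow complies with its own arm, so the types lie in $R_{\{\spl\}}$.
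\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}}

There are three cases. In the last two we use the following observation. Suppose nonnegative numbers $m_i$ and $\delta_S$ satisfy
\begin{equation}\label{eq:repair}
\sum_{i=1}^Nm_i+\sum_S\delta_S\le\eta,\qquad m(S)+\delta_S\ge\eta b_S\quad\text{for all }S.
\end{equation}
Then $b\in C(\mathcal S)$. Indeed, add each $\delta_S$ to one coordinate of $m$ in $S$, increase any coordinate until the total is $\eta$, and divide by $\eta$.

\paragraph{Case 1: $\spl\in A$.}
Take sites $1,\dots,N$ with $o_i=1/N$, and a site $*$ with $o_*=1-1/N$. An auxiliary client chooses each numbered site with probability $1/N$. For each $S$, a client chooses each $i\in S$ with probability $1/N$, chooses $*$ with probability $(N-1-|S|+b_S)/N$, and otherwise chooses nothing.

Suppose these numbers are feasible. The auxiliary client must choose $i$ whenever $i$ is open, so exactly one numbered site is open. Hence $x_i=N\Pr\{i\in O,\ *\notin O\}$ defines a probability vector. The client for $S$ must also choose $i\in S$ whenever $i$ is open. It can therefore choose $*$ only if $*$ is open and the open numbered site is outside $S$. This event has probability
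\[
\sum_{i\notin S}\frac{1-x_i}N=\frac{N-1-|S|+x(S)}N,
\]
so $x(S)\ge b_S$. Conversely, given such an $x$, let $O=\{i\}$ with probability $x_i/N$ and $O=\{i,*\}$ with probability $(1-x_i)/N$. The same calculation shows that every client can be served as required.

Apply Lemma \ref{lem:sites}, using $p^{(1)}$ if $K=1$ and $p^{(2)}$ otherwise. At most $L+3$ programs are used. Each $b_S$ enters two entries, with coefficients $\pm\eta$ for $\eta=1/N$.

\paragraph{Case 2: $A=\{\ch\}$ or $A=\{\sw,\ch\}$.}
All outcomes are zero. Use programs $1,\dots,N$, two programs $c_S,c'_S$ for each $S$, and two more programs $f,f'$. Put $\eta=1/(1+\sum_S|S|)$ and $\kappa_S=\eta(|S|-b_S)$. Set
\[
p(i|c_S)=\eta\quad(i\in S),\qquad p(c_S|c'_S)=\kappa_S,\qquad p(f'|f)=1-\eta-\sum_S\kappa_S,
\]
and give the rest of each arm to compliance. At most $2L+2$ programs are used, and each $b_S$ enters four entries with coefficients $\pm\eta$.

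Suppose $p(b)\in\M_K(R_A)$. The graph of possible arrows is bipartite and so has no triangle. Hence every type with positive probability and at least one arrow has a program that is an endpoint of all its arrows. Fix one and call it the pivot. Let $m_v$ be the probability that the pivot is $v$. An arrow can occur only if the pivot is one of its endpoints, so
\[
m_f+m_{f'}\ge1-\eta-\sum_S\kappa_S,\qquad
\delta_S:=m_{c_S}+m_{c'_S}-\kappa_S\ge0,\qquad
m(S)+m_{c_S}\ge\eta|S|.
\]
Together with $\sum_vm_v\le1$, these give \eqref{eq:repair}.

Conversely, suppose $x(S)\ge b_S$ for all $S$. For each $i$, give mass $\eta x_i$ to the type with arrows $c_S\to i$ for all $S\ni i$. For each $S$, give a further mass $\kappa_S$ the arrow $c'_S\to c_S$. Within this mass, give disjoint portions of size $\eta(1-x_i)$, $i\in S$, the additional arrow $c_S\to i$. They fit because $\eta(|S|-x(S))\le\kappa_S$. The remaining mass has only the arrow $f\to f'$. These types lie in $R_{\{\ch\}}$ and generate $p(b)$.

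\paragraph{Case 3: $A=\{\sw\}$ and $K\ge2$.}
We build a network whose nodes are programs. Its roots are $1,\dots,N$. For each $S=\{i_1,\dots,i_k\}$, introduce $k-1$ new \emph{adders}, each with two ports labeled $0$ and $1$. The first adder has inputs $i_1$ and $i_2$. Each later adder has as inputs the preceding adder and the next element of $S$. Also introduce a \emph{terminal} for $S$, with a single port $0$. Its input is the last adder, or $i_1$ if $k=1$.

A \emph{wire} is a triple $w=(u,g,y)$ such that $u$ is the input at port $y$ of $g$. Distinct wires join distinct pairs of nodes. Put $a_w=2$ if $g$ is an adder, and $a_w=2-b_S$ if $g$ is the terminal for $S$. Let $W$ be the number of wires and $\eta=1/(2W+2)$. Add two programs $f,f'$. For each wire $w=(u,g,y)$ and each node $v$, set
\[
p_g(y|u)=\eta a_w,\qquad p_u(0|g)=p_u(1|g)=\eta,\qquad p_v(1|v)=\eta,
\]
and set $p_{f'}(0|f)=1-\eta-\eta\sum_wa_w\ge0$. Give the rest of each arm $z$ to the cell $(z,0)$. Every node $v$ then has $p_v(0|v)\ge1-2\eta W-\eta=\eta$. There are $L+2$ programs, and each $b_S$ enters four entries with coefficients $\pm\eta$.

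Suppose $p(b)\in\M_K(R_A)$. As in the proof of Theorem \ref{thm:easy}(a), a type with an arrow is either a single swap or has a unique head. Let $m_{vy}$ be the probability that the unique head is $v$ and $Y_v=y$. Only outcomes $0$ and $1$ are observed, so $m_v=m_{v0}+m_{v1}$ is the probability that the unique head is $v$. For $w=(u,g,y)$, let $s_w$ be the probability of the swap of $u$ and $g$. The two arrows along $w$ give
\begin{equation}\label{eq:wire}
s_w\le\eta a_w,\qquad\delta_w:=m_{gy}+s_w-\eta a_w\ge0,\qquad m_u+s_w\ge2\eta.
\end{equation}
Arm $f'$ always complies, so $m_{f'}\ge1-\eta-\eta\sum_wa_w$. The events counted by $m_{f'}$, by $m_i$ at the roots, by $m_{gy}$ at the ports and by the $s_w$ are disjoint. Hence $\sum_{i=1}^Nm_i+\sum_w\delta_w\le\eta$.

For a wire into an adder, \eqref{eq:wire} gives $m_{gy}\le m_u+\delta_w$. For the wire into the terminal for $S$, it gives $m_u\ge\eta b_S$. Let $\delta_S$ be the sum of $\delta_w$ over the wires introduced for $S$. Following the adders for $S$ back to the roots gives $\eta b_S\le m(S)+\delta_S$. This proves \eqref{eq:repair}.

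Conversely, suppose $x(S)\ge b_S$ for all $S$. Extend $x$ to the adders by summing their inputs, so that every value is at most one. For $w=(u,g,y)$, put $\sigma_w=x_u$ if $g$ is an adder and $\sigma_w=b_S$ if $g$ is the terminal for $S$. In both cases $\sigma_w\le x_u$. Form the following groups, whose masses sum to one:
\begin{itemize}
\item for each root $i$, mass $\eta x_i$ with default $i$ and $Y_i=0$;
\item for each wire $(u,g,y)$ into an adder, mass $\eta x_u$ with default $g$, with $Y_g=y$, and with the arrow $u\to g$;
\item for each wire $w=(u,g,y)$, mass $\eta(2-\sigma_w)$ that swaps $u$ and $g$ and has $Y_g=y$;
\item mass $p_{f'}(0|f)$ with the single arrow $f\to f'$.
\end{itemize}
These groups produce the required values of $p_g(y|u)$.

The groups with default $u$ have total mass $\eta x_u$. For each wire $w=(u,g,y)$, give a portion of them of mass $\eta\sigma_w$ the arrow $g\to u$. This contributes at most $\eta$ to each of $p_u(0|g)$ and $p_u(1|g)$. The swap group of $w$ has exactly the missing mass, so we can choose $Y_u$ in that group to bring both entries to $\eta$. Let all other arms comply. All types lie in $R_{\{\sw\}}$.

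It remains to match the outcomes under compliance. Among those who comply with the arm of a node $v$, the value of $Y_v$ has been fixed only in the groups with default $v$. Their mass is at most $\eta$, while $p_v(0|v)$ and $p_v(1|v)$ are both at least $\eta$. We can therefore choose $Y_v$ for the other compliers to match both entries. Set all remaining potential outcomes to zero. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:outside}}

Let $\varphi_n$ be the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-n}$ in $[0,1]$. For $(t,w)\in[0,1]^2$, consider variables $u_0,\dots,u_n,r_0,\dots,r_n\in[0,1]$ subject to
\begin{equation}\label{eq:tent}
\begin{gathered}
u_0\ge t,\qquad 1-u_0\ge1-t,\qquad r_0\ge w,\qquad 1-r_n\ge1,\\
2u_{i-1}+(1-u_i)\ge1,\qquad 2(1-u_{i-1})+(1-u_i)\ge1,\qquad 4(1-r_{i-1})+u_i+r_i\ge4,
\end{gathered}
\end{equation}
for $1\le i\le n$. With $T(t)=\min\{2t,2-2t\}$, the second line says that $u_i\le T(u_{i-1})$ and $r_{i-1}\le(u_i+r_i)/4$.

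We claim that the largest possible $r_0$ is $\varphi_n(t)$. This holds for $n=0$. By induction, the largest value is the maximum of $(u+\varphi_{n-1}(u))/4$ over $0\le u\le T(t)$. The slopes of $\varphi_{n-1}$ are at least $-1$, so the maximum is attained at $u=T(t)$. The resulting function of $t$ is linear between consecutive multiples of $2^{-n}$. At those points it equals $(2T(t)-T(t)^2)/4=t(1-t)$, which proves the claim. Thus \eqref{eq:tent} is solvable if and only if $w\le\varphi_n(t)$.

We next write \eqref{eq:tent} as a covering problem. Replace each variable by four copies, forced to be equal by four cyclic inequalities of the form $\xi+(1-\xi')\ge1$. There are now $n'=8(n+1)$ variables, and every left side is a sum of distinct terms of the form $\xi$ or $1-\xi$. For each variable, introduce two coordinates of a probability vector $x$ and require that they sum to at least $1/n'$. All these sums must then equal $1/n'$, so the two coordinates can represent $\xi/n'$ and $(1-\xi)/n'$. Dividing the other inequalities by $n'$ gives a covering problem of length
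\[
L=16(n+1)+32(n+1)+12n+4\le60(n+1).
\]
Since $2L+3\le250n\le J$, Theorem \ref{thm:embed} gives arrays
\[
p(t,w)=\bar p+\rho\,(tv+wv')\in\PP_K,\qquad(t,w)\in[0,1]^2,
\]
where $\rho>0$, the vectors $v,v'$ are integral, and $\|v'\|_1\le4$. They satisfy
\begin{equation}\label{eq:polygon}
p(t,w)\in\M_K(R_A)\iff w\le\varphi_n(t).
\end{equation}

(a) Take $p_t=p(t,t(1-t))$. By strict concavity, $t(1-t)\le\varphi_n(t)$ exactly at the multiples of $2^{-n}$.

(b) Suppose all coefficients are at most $H$ in absolute value. Then only finitely many vectors $a$ occur, and we may assume that the family is finite. The first segment of the graph of $\varphi_n$ has slope $(2^n-1)/2^n$, and its midpoint is interior to the unit square. By \eqref{eq:polygon}, some inequality that is not constant in $(t,w)$ binds at this midpoint. It is valid on the whole segment, so $(a\cdot v,a\cdot v')$ is a nonzero multiple of $(1-2^n,2^n)$. Its entries are integers, so $2^n$ divides $a\cdot v'\ne0$. Hence $4H\ge2^n$.

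(c) Evaluate the expression along $p_t$. The height of a node is the depth of its subtree. We show by induction on $i$ that deleting finitely many points cuts $(0,1)$ into at most $(5s^3)^i$ open intervals with the following property. On each interval, every node of height at most $i$ is a rational function of $t$ without poles, whose numerator and denominator have degree at most twice the number of leaves in its subtree.

This holds for $i=0$. On an interval from step $i$, consider these rational functions and their pairwise differences. There are at most $s^2$ of them, and each is identically zero or has at most $4s$ zeros. Deleting the isolated zeros leaves at most $5s^3$ subintervals, on which all these functions have constant sign. On each subinterval, a maximum or minimum at height $i+1$ equals one fixed argument, an indicator is constant, and a reciprocal is rational or zero. Sums and products also obey the degree bound. This completes the induction.

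One further round after step $h$ gives at most $(5s^3)^{h+1}$ intervals on which the root has constant sign. By (a), that sign is negative on each of them. All $2^n-1$ multiples of $2^{-n}$ in $(0,1)$ have therefore been deleted, so there are at least $2^n$ intervals.

For Corollary \ref{cor:outside}, use the array $p^{(2)}$ in Case 1 of the preceding proof, and label the site $*$ as program $0$. Necessity in Lemma \ref{lem:sites} used no restriction on types for this array. The types constructed for sufficiency lie in $R_{\{\spl\}}$, and their heads lie in $O\subseteq\{i,0\}$. Hence Theorem \ref{thm:embed} holds for $R$, and the argument above applies unchanged. \qed

\section{Proofs for Section \ref{sec:ext}}

We prove Theorem \ref{thm:lp} last, because it uses the construction for Theorem \ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:upper}}

The lower bound follows from $Q\{D_z=j,D_j\ne j\}\ge(p(j|z)-p(j|j))_+$.

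For the upper bound, put each $j$ in a set $O$ independently with probability $p(j|j)$. Fix an arm $z$. For $j\ne z$, let $x_j=\min\{p(j|z),p(j|j)\}$, and let $\tau=\sum_{j\ne z}x_j$. Since $1-e^{-x_j}\le p(j|j)$, we can use $I\{j\in O\}$ and fresh randomness to generate a Poisson variable $N_j$ with mean $x_j$ that vanishes when $j\notin O$. These variables are independent of each other and of $I\{z\in O\}$.

If $z\in O$, set $D_z=z$. If $z\notin O$ and $\sum_kN_k>0$, set $D_z=j$ with probability $N_j/\sum_kN_k$. When $\tau>0$, this step assigns $j$ the probability
\[
(1-p(z|z))(1-e^{-\tau})\,x_j/\tau\le p(j|z).
\]
On the remaining event, distribute $D_z$ over $j\ne z$ so as to match $p(\cdot|z)$. Do this for every arm. Then $D_j=j$ exactly when $j\in O$, so $D_{D_z}\ne D_z$ can occur only on the remaining event. Its probability is
\[
(1-p(z|z))e^{-\tau}\le e^{-p(z|z)-\tau}=e^{\ell_z-1}.
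\]
Averaging over $z$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We regard a graph $G$ as a probability distribution on pairs of vertices. We use three published results.
\begin{enumerate}[\rm(F1)]
\item For some $\gamma>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic \citep{petrank}.
\item If a two-player one-round game has value at most $1-\gamma'$, where $\gamma'>0$, then the value of its $m$-fold parallel repetition tends to zero at a rate that depends only on $\gamma'$ and the numbers of answers \citep{raz}.
\item For every $\epsilon'>0$ there is $c>0$ such that the following holds for infinitely many $\nu$. Suppose a polytope contains the edge indicator vectors of all cuts on $\nu$ vertices and has a linear program of size at most $2^{\nu^c}$. Then, for some graph $G$, it contains a point whose $G$-weight is at least $2-\epsilon'$ times that of a maximum cut \citep[Theorem 1.2 and Corollary 1.3]{kmr}.
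\end{enumerate}
We prove the theorem with $3\epsilon$ in place of $\epsilon$, which is equivalent.

\paragraph{The construction.}
Fix $q\in\{2,3\}$, integers $k$ and $m$, and a set $E$ of vertex pairs that contains the support of $G$. A \emph{label} of $\alpha\in E^m$ assigns, separately for each coordinate $i$, two distinct colors in $\{1,\dots,q\}$ to the endpoints of $\alpha_i$. The sites are the pairs $(\alpha,\lambda)$ of a tuple and a label.

A client is a list $z=(u,\alpha^1,\dots,\alpha^k,g)$. Here $u$ is an $m$-tuple of vertices, each $\alpha^r\in E^m$ satisfies $u_i\in\alpha^r_i$ for all $i$, and $g$ maps $\{1,\dots,q\}^m$ to $\{1,\dots,k\}$. For a label $\lambda$ of $\alpha^r$, let $\lambda(u)$ be the tuple of colors that it gives to $u$. The client is \emph{adjacent} to the sites $(\alpha^r,\lambda)$ with $g(\lambda(u))=r$. For fixed $k$ and $m$, the numbers of sites and clients are polynomial in the number of vertices.

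Define a law $\mu$ on clients as follows. Draw the coordinates of $\alpha^1$ independently from $G$, and let $u_i$ be a uniform endpoint of $\alpha^1_i$. Given $u$, draw $\alpha^2,\dots,\alpha^k$ independently from the conditional law of $\alpha^1$. Draw $g$ uniformly and independently.

\begin{lemma}\label{lem:sound}
Given $q$ and $\gamma,\epsilon>0$, there are $k$ and $m$ with the following property. Suppose every $q$-coloring leaves $G$-weight at least $\gamma$ monochromatic. Let $O$ be a random set of sites such that $n(\alpha)=|\{\lambda:(\alpha,\lambda)\in O\}|$ has mean one for each $\alpha$. Then a client drawn from $\mu$, independently of $O$, has no adjacent site in $O$ with probability at least $1/e-\epsilon$.
\end{lemma}

\begin{proof}
Choose $k\ge2$ with $(1-1/k)^k\ge1/e-\epsilon/3$. Put $B=3k/\epsilon$ and $\delta=\epsilon/(3k^2B^2)$. Consider the following game. One player receives an edge drawn from $G$ and gives its endpoints distinct colors. The other receives a uniform endpoint and gives it a color. They win if they agree. The second player's strategy is a coloring, so the value is at most $1-\gamma/2$. By (F2), choose $m$ so that the repeated game has value at most $\delta$.

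Let $U_r=\{\lambda(u):(\alpha^r,\lambda)\in O\}$. Fix $O$ and $r\ne r'$. In the repeated game, let the first player answer with a uniform open label of $\alpha^r$. Let the second player draw $\alpha^{r'}$ given $u$, pick a uniform open label of it, and report the colors of $u$. A player who has no open label answers arbitrarily. This strategy shows that
\[
\Pr\{U_r\cap U_{r'}\ne\emptyset,\ n(\alpha^r)\le B,\ n(\alpha^{r'})\le B\}\le B^2\delta.
\]
Now average over $O$. By Markov's inequality and a union bound, the $U_r$ are pairwise disjoint except with probability at most $k/B+k^2B^2\delta=2\epsilon/3$.

The client has no open adjacent site exactly when, for each $r$, the map $g$ avoids the value $r$ on $U_r$. If the $U_r$ are disjoint, the probability of this over $g$ is
\[
(1-1/k)^{\sum_r|U_r|}\ge(1-1/k)^{\sum_rn(\alpha^r)}.
\]
The right side is at most one, and by Jensen's inequality its mean is at least $(1-1/k)^k$. Subtracting $2\epsilon/3$ proves the lemma.
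\end{proof}

Take the sites, the clients and $0$ as the programs. Consider arrays $p$ such that
\begin{equation}\label{eq:side}
\sum_\lambda p\big((\alpha,\lambda)\,\big|\,(\alpha,\lambda)\big)=1\text{ for all }\alpha,\quad\text{and clients choose only adjacent sites or }0.
\end{equation}
Let $\pi$ be the mixture of $\mu$ and the uniform law on all arms, with weights $1-\epsilon$ and $\epsilon$. We may take $\epsilon$ rational. For any $Q$ that generates $p$, let $O$ be the set of sites $i$ with $D_i=i$. If a client $z$ has no adjacent site in $O$, then either $D_z=0$ or $D_{D_z}\ne D_z$. Hence, when $G$ satisfies the hypothesis of Lemma \ref{lem:sound},
\begin{equation}\label{eq:sound}
\theta(P)\ge\frac1e-2\epsilon-\sum_z\mu_z\,p(0|z).
\end{equation}

\paragraph{Proof of (a).}
Take a graph from (F1), with $q=3$ and $E$ its edge set. Each $\alpha$ has $6^m$ labels. Each client has $6^m$ adjacent sites, namely $2^m$ for each of the $3^m$ color tuples of $u$. Put $o_i=6^{-m}$ for every site. Put $r_{zi}=6^{-m}$ if $i$ is adjacent to $z$, and $r_{zi}=0$ otherwise. The array $p^{(1)}$ and the probabilities $\pi$ can be computed in polynomial time. The array satisfies \eqref{eq:pair} and \eqref{eq:side}, and $p(0|z)=0$ for every client. In the second case of (F1), \eqref{eq:sound} gives $\theta(P)\ge1/e-2\epsilon$.

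In the first case, let $\chi$ be a proper coloring. Draw independent uniform permutations $\sigma_1,\dots,\sigma_m$ of the colors. For each $\alpha$, open the label that colors $\alpha_i$ by $\sigma_i\circ\chi$ for every $i$. Each site is open with probability $6^{-m}$. Each client has exactly one open adjacent site, namely the open site on $\alpha^r$ for $r=g((\sigma_i\chi(u_i))_i)$. Let the client choose it. Then $(o,r)$ is feasible, and Lemma \ref{lem:sites} gives $\theta(P)=0$.

\paragraph{Proof of (b).}
Choose $k$ and $m$ for $q=2$ and $\gamma=1/3$. Apply (F3) with $\epsilon'=\min\{1/2,\epsilon/(km)\}$. Let $E$ be the set of all pairs of $\nu$ vertices. The programs then do not depend on $G$, and their number $J$ is polynomial in $\nu$.

Let $\mathcal L$ be the set of $y\in[0,1]^E$ for which some $p\in\mathcal N$ satisfies \eqref{eq:side} and
\begin{equation}\label{eq:cut}
p(0|z)\le\sum_{r=1}^k\sum_{i=1}^m\big(1-y_{\alpha^r_i}\big)\quad\text{for every client }z.
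\end{equation}
We check that $\mathcal L$ contains the cut vector of each $2$-coloring $\chi$. For each $\alpha$, open one label that agrees with $\chi$ on every coordinate whose edge is cut. Open sites and arm $0$ comply, and closed sites choose $0$. A client whose $km$ edges are all cut chooses the open site on $\alpha^r$ for $r=g((\chi(u_i))_i)$, which is adjacent. Every other client chooses $0$. This type lies in $R_{\{\spl\}}$, so its array lies in $\mathcal N$. The array satisfies \eqref{eq:side} and \eqref{eq:cut}.

The size of a linear program for $\mathcal L$ exceeds that for $\mathcal N$ by at most a polynomial in $\nu$. Hence (F3) applies for infinitely many $\nu$ if the constant $c$ in the theorem is small enough. It gives a graph $G$ and a point $y\in\mathcal L$. The weight of $y$ is at most one, so a maximum cut has weight at most $1/(2-\epsilon')\le2/3$. Thus $G$ satisfies the hypothesis of Lemma \ref{lem:sound}. A maximum cut also has weight at least $1/2$, so $y$ has weight at least $1-\epsilon'/2$. Each $\alpha^r_i$ has law $G$ under $\mu$. By \eqref{eq:cut}, the array $p\in\mathcal N$ associated with $y$ therefore satisfies $\sum_z\mu_zp(0|z)\le km\epsilon'/2\le\epsilon$. Now \eqref{eq:sound} gives $\theta(P)\ge1/e-3\epsilon$. \qed

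\subsection{Proof of Theorem \ref{thm:lp}}

(a) A \emph{box} specifies a nonempty set of cells for each arm. Consider the following boxes.
\begin{enumerate}[\rm(i)]
\item Fix three programs, their potential outcomes, and a type in $R_A$ whose arrows lie among them. Their three arms give the resulting cells. The other arms comply, with any outcome.
\item Fix a cell $(c,y)$. Arm $c$ gives $(c,y)$. Each other arm gives $(c,y)$ or complies with any outcome.
\item If $\ch\in A$, fix cells $(c,y)$ and $(c',y')$ with $c\ne c'$. Arm $c$ gives $(c',y')$. Arm $c'$ gives $(c',y')$, and may also give $(c,y)$ if $\sw\in A$. Each other arm gives $(c,y)$ or complies with any outcome.
\end{enumerate}
Every selection of one cell per arm from a box is generated by a type in $R_A$ and some potential outcomes. Drawing the arms independently shows that every array supported on a box lies in $\M_K(R_A)$.

Conversely, take a type in $R_A$ with any potential outcomes. If its arrows lie among three programs, it belongs to a box of kind (i). Otherwise some $c$ is an endpoint of all its arrows. If arm $c$ complies, it belongs to a box of kind (ii). If not, it contains a chain and belongs to a box of kind (iii).

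It follows, as in \citet{balas}, that $p\in\M_K(R_A)$ if and only if
\[
p=\sum_Bp^B,\qquad p^B\ge0,\qquad\sum_{j,y}p^B_j(y|z)=\lambda_B\text{ for all }z\text{ and }B,\qquad\sum_B\lambda_B=1,
\]
where $B$ ranges over the boxes and $p^B$ is supported on $B$. There are $O(J^3K^3)$ boxes, each with $O(JK)$ entries.

(b) In the proof of Theorem \ref{thm:lower}(a), with $\epsilon$ small, $(o,r)$ is feasible in the first case of (F1). In the second case $\theta(P)>0$, so it is infeasible. Lemma \ref{lem:sites} transfers this NP-hardness to each model in the statement.

For the size bound, let the sites and clients be the vertices and edges of a graph. By Lemma \ref{lem:sites}, a linear program for $\M_K(R_A)$ gives one of the same size for the feasible pairs $(o,r)$. Add equations requiring each client to choose one of its two endpoints with probability one. The projection onto $o$ is then the convex hull of the vertex covers, and $o\mapsto\mathbf 1-o$ maps it to the independent set polytope. \citet[Theorem 1 and the remark after it]{gjw} give graphs of bounded degree on $\nu$ vertices for which every linear program for this polytope has size $2^{\Omega(\nu/\log\nu)}$. For these graphs $J=\Theta(\nu)$. \qed

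\end{document}
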